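\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools,thm-restate}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks]{hyperref}

\declaretheorem[name=Theorem]{theorem}
\declaretheorem[name=Proposition]{proposition}
\declaretheorem[name=Lemma]{lemma}
\declaretheorem[name=Definition]{definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\avg}{\frac1K\sum_{k=1}^K}

\title{A Short Proof that the Cram\'er--von Mises Mechanism\\
Incentivizes Truthful Data Sharing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A data sharing platform should reward large contributions without rewarding
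fabricated ones. Clinton, Zeng, Chen, Zhu and Kandasamy showed that a
Cram\'er--von Mises style loss does both: honest reporting is a Nash equilibrium
under every prior, and under a non-degenerate prior each additional genuine
point strictly lowers an agent's expected loss. They prove the two claims
separately, the second through conditional variance decompositions. We obtain
both, at full generality, by expanding one square. The expansion gives the exact
cost of every misreport, and the value of a data point is the cost of the
misreport that deletes it. We also show that their non-degeneracy condition is
necessary, and recover their guarantees for the prior-agnostic mechanism with a
smaller error term.
\end{abstract}

\section{Introduction}

Platforms that pool data must give contributors a reason to take part. Paying by
the data point is the obvious approach, but it pays for invented points too, and
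an operator who does not know the data distribution cannot easily tell the two
apart. One remedy is to score each submission against the data supplied by
everyone else.

Clinton et al.~\cite{clinton} made this remedy work for arbitrary data
distributions and arbitrary manipulations. Their main theorem
\cite[\S2.2]{clinton} says that a loss modeled on the Cram\'er--von Mises
statistic is \emph{truthful} and that, for non-degenerate priors, \emph{more data
is strictly better} (MIB). Their applications to marketplaces and federated
learning all rest on this theorem.

\paragraph{Our contributions.}
We prove the theorem in two paragraphs (Appendix~\ref{app:main}), with no
auxiliary lemma and no added hypothesis. The other results in this paper are
supplements, and that proof uses none of them.

\subsection{Overview of Contributions}

\paragraph{Model.}
Agents hold i.i.d.\ samples from a distribution drawn from a known prior, and may
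submit any dataset of any size. The mechanism turns an agent's submission into a
forecast of the others' empirical CDF at a random point, and charges her the
squared error.

\paragraph{Key technical challenge.}
Truthfulness compares two strategies that use the same information, whereas MIB
compares two amounts of information. Accordingly, \cite[Appendix~C]{clinton}
gives two arguments. Truthfulness comes from the least squares property of
conditional expectation. For MIB, the truthful loss is rewritten as an expected
conditional variance. Two such variances are compared by a lemma on nested
$\sigma$-algebras, proved with three uses of the law of total variance
\cite[Appendix~F]{clinton}. The tower property then turns the resulting variance
back into a squared distance.

\paragraph{Our method and results.}
In \S\ref{sec:bayes} we remove the second argument altogether. An agent who holds
$n+1$ points and deletes one is scored exactly like an honest agent who holds
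$n$. Hence MIB also compares two strategies that use the same information, and
both halves of the theorem are instances of the identity
\[
  \text{expected cost of a misreport}
  \;=\;\text{mean squared change that it causes in the forecast}.
\]
We then use the same expansion to prove a converse to the theorem. In
\S\ref{sec:agnostic} we treat the prior-agnostic mechanism, so that all three
theorems of \cite{clinton} are covered.

\subsection{Related Work}

The mechanisms, the definitions and Theorem~\ref{thm:main} are due to
\cite{clinton}, whose proof is the only earlier one we know of. Our ingredients
are classical; the contribution is the shorter route through them.

\paragraph{Squared error.}
The identity we use is the Pythagorean identity for conditional expectation. It
occurs inside the textbook proof of the least squares property
\cite[Theorem~4.1.15]{durrett}. That proof is reproduced in
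\cite[Appendix~G]{clinton}, but only the resulting inequality is used there. We
keep the remainder term.

\paragraph{The value of information.}
That a better informed decision maker can imitate a less informed one is an old
idea; see Blackwell~\cite{blackwell}. The closest general results are those of
Holzmann and Eulert \cite[Theorem~1 and Corollary~2]{holzmann}, who deduce that
more information improves a forecast from the optimality of the ideal forecast.
Our deletion step follows the same principle. Their results could be specialized
to prove Theorem~\ref{thm:main}, by way of regular conditional distributions,
measurable statistical functionals and strictly consistent scoring functions. We
need none of these. Kong and Schoenebeck \cite[Lemma~2.6]{kong} give a similar
monotonicity statement for strictly proper scoring rules on finitely many
outcomes.

\paragraph{Peer prediction.}
Scoring the forecast that a report implies about other reports is the method of
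Miller et al.~\cite{miller}. Chen et al.~\cite{chen} apply peer prediction to
datasets, and count withholding among the possible manipulations. Sim et
al.~\cite{sim} prove truthfulness of a logarithmic data valuation, and obtain its
weak monotonicity separately from properties of mutual information.

\paragraph{Review of conditional expectation.}
For a bounded random variable $U$, the conditional expectation $Q=\E[U\mid V]$ is
the bounded measurable function of $V$, unique up to null sets, such that
\begin{equation}\label{eq:def}
  \E[H\,(Q-U)]=0\qquad\text{for every bounded measurable function $H$ of $V$.}
\end{equation}
The main proof uses only this defining property and linearity.

\section{The Mechanism in a Bayesian Setting}\label{sec:bayes}

We first fix the model. We explain the deletion step in \S\ref{sec:warmup}, and
give the mechanism and the main theorem in \S\ref{sec:general}.

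\paragraph{Setting.}
A distribution $\cP$ on a measurable space $\cX$ is drawn from a public prior
$\Pi$. Each of $m>2$ agents holds a fixed, positive number of points, and given
$\cP$ all points are i.i.d.\ with law $\cP$. Let
$\cD=\bigsqcup_{\ell\ge0}\cX^\ell$ be the space of datasets. A strategy is a
measurable map $f:\cD\to\cD$, and the truthful strategy is the identity $I$. Our
truthfulness guarantees extend to randomized strategies by fixing the agent's
independent random seed and then averaging over it.

Throughout, we fix an arbitrary agent and assume that the others are truthful. We
write $X_{1:n}=(X_1,\dots,X_n)$ for her data, the first $n$ terms of an infinite
sample from $\cP$. We write $Y=f(X_{1:n})$ for her submission, $L$ for her loss,
and
\[
  R_n(f)=\E[L]
\]
for its expectation over the prior, the data and the mechanism's randomness.

\paragraph{Requirements.}
The following should hold for every agent and all dataset sizes.
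\begin{enumerate}
  \item \emph{Truthfulness:} $R_n(I)\le R_n(f)$ for every strategy $f$.
  \item \emph{MIB:} $R_{n'}(I)<R_n(I)$ whenever $n'>n$.
\end{enumerate}
The expected truthful loss depends on the agent's sample only through its size,
so nothing is lost by taking the two samples in MIB to be nested.

\subsection{Warm-up: Withholding a Point}\label{sec:warmup}

Let $d$ be the strategy that deletes the last point of a nonempty dataset. A
mechanism sees only what is submitted, so $R_{n+1}(d)=R_n(I)$. For any mechanism,
then, MIB says that the single deviation $d$ is strictly unprofitable. An exact
formula for the cost of deviating will settle both requirements together.

\subsection{The General Mechanism with Feature Maps}\label{sec:general}

\paragraph{Algorithm~\ref{alg:bayes} description.}
The designer chooses measurable feature maps
$\varphi^1,\dots,\varphi^K:\cX\to\RR$. The point $T$ at a uniformly random
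position of the others' pooled data is set aside, leaving $Z=(Z_1,\dots,Z_N)$
with $N\ge1$. The position is independent of the data, so given $\cP$ the points
$T,Z_1,\dots,Z_N,X_1,X_2,\dots$ are still i.i.d. For feature $k$, put
\begin{equation}\label{eq:target}
  T^k=\varphi^k(T),\qquad
  U^k=\frac1N\sum_{j=1}^N\ind\{\varphi^k(Z_j)\le T^k\}.
\end{equation}
The mechanism forecasts $U^k$ by its posterior mean, taking the submission at
face value. That is, it uses a measurable function $g^k:\cD\times\RR\to[0,1]$
such that, for every $n\geq 0$,
\begin{equation}\label{eq:forecast}
  Q_n^k:=g^k(X_{1:n},T^k)=\E[U^k\mid X_{1:n},T^k]\quad\text{a.s.}
\end{equation}
A fabricated dataset may lie in a null set on which \eqref{eq:forecast} does not
determine $g^k$. Our results hold for every choice of $g^k$.

\begin{algorithm}[ht]
\caption{The Bayesian loss for one agent \cite[Algorithm~2]{clinton}}
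\label{alg:bayes}
\begin{algorithmic}[1]
  \State \textbf{Input:} the prior $\Pi$, the feature maps, and all submissions.
  \State Draw $T$ uniformly from the others' pooled data, and call the rest $Z$.
  \State Return $L=\avg\bigl(g^k(Y,T^k)-U^k\bigr)^2$.
\end{algorithmic}
\end{algorithm}

\paragraph{Theoretical results.}
MIB needs a condition on the prior, since data cannot improve the forecast when,
for example, $\cP$ is known in advance. We use the condition of \cite{clinton}
unchanged.

\begin{definition}\label{def:degenerate}
The prior $\Pi$ is \emph{degenerate for feature $k$} if there is an $n\geq1$ with
\[
  \Pr\bigl(\varphi^k(Z_1)\le T^k\mid X_{1:n},T^k\bigr)
  =\Pr\bigl(\varphi^k(Z_1)\le T^k\mid X_{1:n+1},T^k\bigr)\quad\text{a.s.}
\]
\end{definition}

The idea behind the main theorem is that a misreport can shift the forecast only
by a function of $(X_{1:n},T^k)$. By \eqref{eq:def}, every such function is
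orthogonal to the error of the honest forecast. The shift therefore adds its own
mean square to the loss, and non-degeneracy says that the shift caused by $d$ is
not zero. The complete proof is in Appendix~\ref{app:main}.

\begin{restatable}{theorem}{MainTheorem}\label{thm:main}
Algorithm~\ref{alg:bayes} is truthful for every prior and all feature maps. If
$\Pi$ is non-degenerate for at least one feature, then it also satisfies MIB.
\end{restatable}

This is the theorem of \cite[\S2.2]{clinton}. The single variable theorem of
\cite[\S2.1]{clinton} is the case $\cX=\RR$, $K=1$, $\varphi^1(x)=x$.

The next proposition explains the non-degeneracy condition and shows that it
cannot be weakened. Let $\theta^k=\cP(\{x:\varphi^k(x)\le T^k\})$ be the true CDF
of feature $k$ at $T^k$, and put
\[
  s^k=\E[\theta^k(1-\theta^k)],\qquad v_n^k=\E[(Q_n^k-\theta^k)^2].
\]
A new data point supplies one flip of a coin with bias $\theta^k$. Mixing a
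little of that flip into the old forecast, as in B\"uhlmann's credibility
estimator~\cite{buhlmann}, improves it unless it already equals $\theta^k$.

\begin{restatable}{proposition}{Converse}\label{prop:converse}
In Algorithm~\ref{alg:bayes}, $R_n(I)=\avg(v_n^k+s^k/N)$ and $v_n^k\le s^k/n$.
The prior is degenerate for feature $k$ if and only if $v_n^k=0$ for all large
$n$. In particular, MIB fails if the prior is degenerate for every feature.
\end{restatable}

We have $s^k\le\frac14$, and $s^k=\frac16$ when the law of feature $k$ under
$\cP$ is a.s.\ continuous (Lemma~\ref{lem:coins}). Thus
Proposition~\ref{prop:converse} contains the loss bounds of \cite{clinton}:
$R_n(I)\le\frac14(\frac1n+\frac1N)$ always, and
$\frac1{6N}\le R_n(I)\le\frac16(\frac1n+\frac1N)$ when all features are
continuous.

\section{The Prior Agnostic Mechanism}\label{sec:agnostic}

Clinton et al.\ also give a mechanism that needs no prior. We include its
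analysis for completeness. It rests on the same binomial variance calculation as
\cite[Appendices~D and~F]{clinton}, carried out once for a fixed $\cP$.

\paragraph{Changes to Algorithm~\ref{alg:bayes}.}
The others' data is split, without looking at its values, into a point $T$, a
dataset $W$ of size $w\ge0$ and a dataset $Z$ of size $N\ge1$. These sizes depend
only on how much data the others submit. The posterior mean is replaced by the
empirical CDF of $Y$ and $W$ together.

\begin{algorithm}[ht]
\caption{The prior-agnostic loss for one agent \cite[Algorithm~3]{clinton}}
\label{alg:agnostic}
\begin{algorithmic}[1]
  \State \textbf{Input:} the feature maps, a rule for choosing $w$, and all
  submissions.
  \State Split the others' pooled data into $(T,W,Z)$, and define $T^k,U^k$ by
  \eqref{eq:target}.
  \State Let $F^k$ be the fraction of points $x$ in $(Y,W)$ with
  $\varphi^k(x)\le T^k$ (zero if $(Y,W)$ is empty).
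  \State Return $L=\avg(F^k-U^k)^2$.
\end{algorithmic}
\end{algorithm}

Let $R_n^{\cP}(f)$ be the expected loss when the distribution is $\cP$. In the
Bayesian setting $R_n(f)=\E_{\cP\sim\Pi}R_n^{\cP}(f)$. In the frequentist setting
we are given a class $\cC$ of distributions, and
$R_n(f)=\sup_{\cP\in\cC}R_n^{\cP}(f)$. In either setting MIB is defined as before,
and a mechanism is \emph{$\varepsilon$-approximately truthful} if
$R_n(I)\le R_n(f)+\varepsilon$ for every $f$.

\begin{restatable}{theorem}{AgnosticTheorem}\label{thm:agnostic}
In both settings, Algorithm~\ref{alg:agnostic} is
$\frac1{4(n+w)}$-approximately truthful. It satisfies MIB in the Bayesian setting
if $\Pi$ is non-degenerate for some feature. It satisfies MIB in the frequentist
setting if, under some $\cP\in\cC$, the law of some feature is not a point mass.
\end{restatable}

The theorem of \cite[\S3]{clinton} has
$\varepsilon=\frac14(\frac1{n+w}+\frac1N)$. The second term can be dropped because
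every strategy pays equally for the sampling noise in $Z$. This cancellation is
used for continuous features in \cite[Appendix~D]{clinton}, and it holds in
general.

\section{Conclusion}

For the Cram\'er--von Mises mechanism, the cost of a misreport is the mean squared
change in the forecast. This quantity is nonnegative, which gives truthfulness.
Under a non-degenerate prior it is positive for the deletion of a point, which
gives MIB.

\emph{Limitations.}
We simplify the analysis and leave the mechanisms as they are, so posterior means
are no easier to compute. As in \cite{clinton}, the guarantees concern deviations
by a single agent and do not exclude other equilibria.

\begin{thebibliography}{9}

\bibitem{clinton}
Alex Clinton, Thomas Zeng, Yiding Chen, Xiaojin Zhu, and Kirthevasan Kandasamy.
A Cram\'er--von Mises approach to incentivizing truthful data sharing.
\emph{Advances in Neural Information Processing Systems}, 2025. arXiv:2506.07272.

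\bibitem{durrett}
Rick Durrett. \emph{Probability: Theory and Examples}. Fifth edition, Cambridge
University Press, 2019.

\bibitem{blackwell}
David Blackwell. Equivalent comparisons of experiments.
\emph{The Annals of Mathematical Statistics}, 24(2):265--272, 1953.

\bibitem{holzmann}
Hajo Holzmann and Matthias Eulert. The role of the information set for
forecasting---with applications to risk management.
\emph{The Annals of Applied Statistics}, 8(1):595--621, 2014.

\bibitem{kong}
Yuqing Kong and Grant Schoenebeck. Eliciting expertise without verification.
arXiv:1802.08312, 2018.

\bibitem{miller}
Nolan Miller, Paul Resnick, and Richard Zeckhauser. Eliciting informative
feedback: The peer-prediction method.
\emph{Management Science}, 51(9):1359--1373, 2005.

\bibitem{chen}
Yiling Chen, Yiheng Shen, and Shuran Zheng. Truthful data acquisition via peer
prediction. \emph{Advances in Neural Information Processing Systems},
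33:18194--18204, 2020.

\bibitem{sim}
Rachael Hwee Ling Sim, Jue Fan, Xiao Tian, Xinyi Xu, Patrick Jaillet, and Bryan
Kian Hsiang Low. Incentivizing truthfulness and collaborative fairness in
Bayesian learning. \emph{International Conference on Machine Learning}, 2026.
arXiv:2605.11889.

\bibitem{buhlmann}
Hans B\"uhlmann. Experience rating and credibility.
\emph{ASTIN Bulletin}, 4(3):199--207, 1967.

\end{thebibliography}

\appendix

\section{Proofs omitted from Section~\ref{sec:bayes}}

\subsection{The main theorem}\label{app:main}

\MainTheorem*
\begin{proof}
If $G$ is a bounded measurable function of $(X_{1:n},T^k)$, then so is
$G-Q_n^k$. By \eqref{eq:def} and \eqref{eq:forecast}, the last term of
\begin{equation}\label{eq:square}
  (G-U^k)^2-(Q_n^k-U^k)^2=(G-Q_n^k)^2+2(G-Q_n^k)(Q_n^k-U^k)
\end{equation}
therefore has mean zero. For any strategy $f$ we may take
$G=g^k(f(X_{1:n}),T^k)$. Taking expectations and averaging over $k$ gives
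\begin{equation}\label{eq:cost}
  R_n(f)-R_n(I)=\avg\E\Bigl[\bigl(g^k(f(X_{1:n}),T^k)-Q_n^k\bigr)^2\Bigr]\ge0,
\end{equation}
which is truthfulness.

Now apply \eqref{eq:cost} to an agent who holds $n+1$ points and deletes the
last. She submits $X_{1:n}$, so her forecasts are $Q_n^k$ and her expected loss
is $R_n(I)$. Hence
\[
  R_n(I)-R_{n+1}(I)=\avg\E\bigl[(Q_n^k-Q_{n+1}^k)^2\bigr].
\]
By symmetry of the $Z_j$, the $N$ indicators in $U^k$ have the same conditional
expectation, so $Q_n^k=\Pr(\varphi^k(Z_1)\le T^k\mid X_{1:n},T^k)$ a.s.
Non-degeneracy for feature $k$ thus says that the $k$th summand is positive for
every $n$. Then $R_n(I)$ is strictly decreasing in $n$, which is MIB.
\end{proof}

\subsection{The converse and the loss bounds}

\Converse*
\begin{proof}
Lemma~\ref{lem:coins}(i) with $G=Q_n^k$, averaged over $\cP$ and $k$, gives the
formula for $R_n(I)$.

Fix $k$ and omit it from $Q,\theta,s,v$. Let $n\ge0$, and let $G$ be a bounded
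measurable function of $(X_{1:n+1},T^k)$. Take expectations in \eqref{eq:square}
with $n+1$ in place of $n$, and apply Lemma~\ref{lem:coins}(i) to both terms on
the left. This gives
\begin{equation}\label{eq:theta}
  \E[(G-\theta)^2]-v_{n+1}=\E[(G-Q_{n+1})^2]\ge0 .
\end{equation}
Given $(\cP,T,X_{1:n})$, the indicator $B=\ind\{\varphi^k(X_{n+1})\le T^k\}$ has
mean $\theta$ and variance $\theta(1-\theta)$. Choosing
$G=(1-\lambda)Q_n+\lambda B$ in \eqref{eq:theta} therefore yields
\[
  v_{n+1}\le(1-\lambda)^2v_n+\lambda^2s\qquad(0\le\lambda\le1).
\]
With $\lambda=1/(n+1)$, we get $v_1\le s$ and then $v_n\le s/n$ by induction.

If $v_n=0$, then $\lambda=0$ gives $v_{n+1}=0$. If $v_n>0$, then
$\lambda=v_n/(v_n+s)$ gives $v_{n+1}\le v_ns/(v_n+s)<v_n$. By \eqref{eq:theta}
with $G=Q_n$, it follows that
\[
  Q_n=Q_{n+1}\text{ a.s.}\iff v_n=v_{n+1}\iff v_\ell=0\text{ for all }\ell\ge n .
\]
This characterizes degeneracy. If all $K$ features are degenerate, then $R_n(I)$
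is constant for large $n$, so MIB fails.
\end{proof}

\section{Proofs omitted from Section~\ref{sec:agnostic}}

\AgnosticTheorem*
\begin{proof}
Fix $\cP$, write $\E_{\cP}$ for expectation given $\cP$, and let
$s(\cP)=\avg\E_{\cP}[\theta^k(1-\theta^k)]\le\frac14$. By
Lemma~\ref{lem:coins}(i), every strategy $f$ satisfies
\[
  R_n^{\cP}(f)=\avg\E_{\cP}[(F^k-\theta^k)^2]+\frac{s(\cP)}N\ge\frac{s(\cP)}N .
\]
If $f=I$, then given $T$ the count $(n+w)F^k$ is binomial with parameters $n+w$
and $\theta^k$, so
\begin{equation}\label{eq:truthful}
  R_n^{\cP}(I)=s(\cP)\Bigl(\frac1{n+w}+\frac1N\Bigr).
\end{equation}
Hence $R_n^{\cP}(I)\le R_n^{\cP}(f)+\frac1{4(n+w)}$ for every $\cP$. Taking the
mean or the supremum over $\cP$ proves approximate truthfulness.

By \eqref{eq:truthful}, MIB holds when the mean, respectively the supremum, of
$s(\cP)$ is positive. In the frequentist setting this follows from the hypothesis
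and Lemma~\ref{lem:coins}(ii). In the Bayesian setting, suppose that
$\E[s(\cP)]=0$. By Lemma~\ref{lem:coins}(ii), the law of every feature under
$\cP$ is then a.s.\ a point mass. Both probabilities in
Definition~\ref{def:degenerate} equal $1$, so $\Pi$ is degenerate for every
feature, contrary to the hypothesis.
\end{proof}

\section{Proofs of technical results}

The following lemma is used only for the supplementary results.

\begin{lemma}\label{lem:coins}
Fix $\cP$ and $k$, and let $\sigma^2=\E_{\cP}[\theta^k(1-\theta^k)]\le\frac14$.
\begin{enumerate}
  \item[(i)] In either algorithm, if $G$ is a bounded measurable function of the
  sample points outside $Z$ (including $T$), then
  $\E_{\cP}[(G-U^k)^2]=\E_{\cP}[(G-\theta^k)^2]+\sigma^2/N$.
  \item[(ii)] We have $\sigma^2=0$ if and only if the law of $\varphi^k$ under
  $\cP$ is a point mass. If this law is continuous, then $\sigma^2=\frac16$.
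\end{enumerate}
\end{lemma}
\begin{proof}
(i) Given the points outside $Z$, both $G$ and $\theta^k$ are constants and
$NU^k$ is binomial with parameters $N$ and $\theta^k$. The conditional mean of
$(G-U^k)^2$ is therefore $(G-\theta^k)^2+\theta^k(1-\theta^k)/N$.

(ii) Let $A,B,C$ be independent draws from the law of $\varphi^k$ under $\cP$.
Conditioning on $B$ shows that $\sigma^2=\Pr(A\le B<C)$. This is $0$ for a point
mass, and it is $\frac16$ for a continuous law, where the six orderings are
equally likely. If the law is not a point mass, choose $t$ with
$p=\Pr(A\le t)\in(0,1)$. By the symmetry of $A$ and $B$,
$\sigma^2\ge\Pr(A\le B\le t<C)\ge p^2(1-p)/2>0$.
\end{proof}

\end{document}
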